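# Sharper true discovery proportion bounds for differences in smooths, and the limits of computing them

Claude

*Autonomous unpublished manuscript*

## Abstract

Swanson (2020) localizes differences between two B-spline smooths by testing each of $M$ knot intervals and applying closed testing with Simes local tests. That procedure does not use the fact that two splines of degree $d$ can differ only on runs of at least $d+1$ intervals, apart from at the boundary. We ask how much more follows from the same rejections, and whether it can be computed. A linear program gives a true discovery proportion (TDP) bound which is never smaller, has identical coverage, and can be asymptotically three times as large for quadratic splines. It is within $O(\sqrt{M\log M})$ discoveries of the best bound implied by the rejections. The exponent is sharp, since accuracy $M^{1/2-\varepsilon}$ is NP-hard for every $d\ge1$. In contrast, the closure of the Wald test, which had been set aside as intractable, is computable exactly in polynomial time when the strata share a design. For general designs it is NP-hard, and no efficient valid procedure approaches its power guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

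## 1 Introduction

An analyst who finds that two regression curves differ will usually want to know where, and over how much of their domain. Swanson (2020) answers with lower confidence bounds on the proportion of knot intervals in a region on which two smooths differ. The bounds hold simultaneously over regions by closed testing (Goeman and Solari, 2011). Closing the natural Wald test appears to require exponentially many tests, so he uses Simes local tests and the shortcut of Goeman et al. (2019).

These hypotheses are logically related, however. One unequal basis coefficient makes the smooths differ across the whole support of a B-spline, so most configurations of true and false hypotheses considered by the shortcut cannot occur.

It is well known that impossible configurations may be discarded (Shaffer, 1986; Bergmann and Hommel, 1988). Westfall (2011) makes the point for true discovery bounds, and Xu et al. (2025) for the false discovery rate. Computation is less well understood. Blanchard et al. (2020) show that the best bound implied by a family of counting constraints is NP-hard to find in general, but explicit when the family is nested, as it is for Simes. Meijer et al. (2015) and Durand et al. (2020) give efficient methods for interval and forest families. In our problem the Simes constraints follow the order of the p-values while the logical constraints follow the order of the covariate. To our knowledge this combination has not been studied.

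We determine, up to a factor $M^{o(1)}$, how accurately the resulting bound can be computed in polynomial time. We also find that the overlap which makes the Simes bound hard makes the Wald bound easy, provided both strata are observed at the same design points.

In Section 2 we define the bounds and state the algorithms and hardness results. In Section 3 we quantify the gain over the original procedure. Section 4 discusses extensions and limitations.

## 2 Methods

### 2.1 Background

Fix a degree $d\ge1$. Let $f_1,\dots,f_m$ be B-splines with simple interior knots. There are $M=m-d$ knot intervals $\mathcal R_k$, and the functions active on $\mathcal R_k$ are $f_k,\dots,f_{k+d}$. For strata $l=1,2$ we observe independent vectors $y_l\sim N(Z_lb_l,I)$, where $Z_l$ evaluates the basis at the design points of stratum $l$. We assume $G_l=Z_l^TZ_l$ is nonsingular. The least squares estimate of $\Delta=b_1-b_2$ then satisfies
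$$\hat\Delta\sim N(\Delta,V),\qquad V=G_1^{-1}+G_2^{-1}.$$

The smooths agree on $\mathcal R_k$ exactly when $H_k:\Delta_k=\dots=\Delta_{k+d}=0$ holds. For $S\subseteq[M]=\{1,\dots,M\}$, put $N=N(S)=\bigcup_{k\in S}\{k,\dots,k+d\}$ and
$$T_S=\hat\Delta_N^T(V_{NN})^{-1}\hat\Delta_N,\qquad \Lambda_S=\Delta_N^T(V_{NN})^{-1}\Delta_N .$$
The Wald statistic $T_S$ is $\chi^2_{\#N}$ with noncentrality $\Lambda_S$. Write $T_k=T_{\{k\}}$ and let $p_k$ be its p-value. Let $c_r$ be the $1-\alpha$ quantile of $\chi^2_r$, with $c_0=T_\emptyset=0$.

The Simes test *accepts* $S$ if, for every $i$, the $i$th smallest p-value in $S$ exceeds $i\alpha/\#S$. Let $h$ be the largest size of an accepted set, and put $P_u=\{k:hp_k\le u\alpha\}$. Closed testing rejects the collection $\mathcal X$ of sets having no accepted superset. Goeman et al. (2019) show that
$$S\notin\mathcal X\iff \#(S\cap P_u)\le u-1\quad\text{for all }u\in[M],\tag{1}$$
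and that the resulting bound on the number of true discoveries in $R\subseteq[M]$ is
$$\phi(R)=\min\{\#(F\cap R):F^c\notin\mathcal X\}=\max_{u\in[M]}\{\#(R\cap P_u)-u+1\}.\tag{2}$$
Swanson's TDP estimate is $\phi(R)/\#R$. Regions $R$ are nonempty throughout.

### 2.2 Feasible regions of difference and closed testing

If $\Delta_j\ne0$, then $H_k$ is false for every $k$ in $J_j=\{j-d,\dots,j\}\cap[M]$. Call $F\subseteq[M]$ *feasible* if it is a union of sets $J_j$. Equivalently, every maximal run of $F$ containing neither $1$ nor $M$ has length at least $d+1$. The feasible sets are exactly the possible sets of false hypotheses.

**Definition 1.** *With all minima taken over feasible $F$, let*
$$\begin{aligned}
\phi^\circ(R)&=\min\{\#(F\cap R):F^c\notin\mathcal X\},\\
\phi^*(R)&=\min\{\#(F\cap R):\text{Simes accepts }F^c\},\\
\phi^W(R)&=\min\{\#(F\cap R):T_{F^c}\le c_{\#N(F^c)}\}.
\end{aligned}$$

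The first is the strongest conclusion that follows logically from the rejections $\mathcal X$. The second is the Bergmann–Hommel form of Simes closed testing. Clearly $\phi\le\phi^\circ\le\phi^*$.

The third is the ordinary closure of the Wald test. Feasibility is immaterial there, because $F$ can be replaced by its feasible subset $\bigcup_{j\notin N(F^c)}J_j$ without changing the test.

Let $S_0$ be the set of true hypotheses. Call a bound *correct* if it is at most $\#(R\setminus S_0)$ for every $R$, and *valid* if it is correct with probability at least $1-\alpha$ for all $b_1,b_2$.

**Lemma 1.** *The bound $\phi^\circ$ is correct if and only if $\phi$ is correct. The bound $\phi^*$ is correct whenever Simes accepts $S_0$. The bound $\phi^W$ is valid.*

*Proof.* Each bound is correct when the feasible set $S_0^c$ takes part in its minimum. For $\phi^W$ this has probability at least $1-\alpha$. For $\phi$ and $\phi^\circ$ it happens when $S_0\notin\mathcal X$. If instead $S_0\in\mathcal X$, then $\phi^\circ(S_0)\ge\phi(S_0)>0$ and both are incorrect. ∎

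So any bound between $\phi$ and $\phi^\circ$ has the same coverage as $\phi$, whatever the dependence.

We do not use Swanson's statement that multivariate $\chi^2$ vectors are positive regression dependent on subsets (PRDS). Its proof treats pairs of coordinates, and PRDS can already fail with one degree of freedom (see Zhang, 2026). For a Simes-based guarantee under arbitrary dependence, one may replace $\alpha$ by $\alpha/\sum_{i\le M}i^{-1}$ (Hommel, 1983).

### 2.3 Simes local tests

For $x\in\mathbb R^M$ write $x(A)=\sum_{k\in A}x_k$. Let $\mathcal K$ be the convex hull of the indicator vectors of feasible sets, and define
$$\phi^{LP}(R)=\Big\lceil\min\big\{x(R):x\in\mathcal K,\ x(P_u)\ge\#P_u-u+1\text{ for all }u\in[M]\big\}\Big\rceil.\tag{3}$$

This is a small linear program. Scan the coefficients $j=1,\dots,m$, recording the distance back to the last nonzero one, capped at $d+1$. The state starts at $d+1$ and moves from $a$ to either $0$ or $\min(a+1,d+1)$. Hypothesis $H_k$ is false exactly when the state at step $k+d$ is at most $d$. Unit flows in this layered graph are mixtures of paths, so $\mathcal K$ is a linear image of a flow polytope with at most $2(d+2)m$ variables.

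The procedure is as follows.

**Step 1.** Compute the p-values $p_k$.

**Step 2.** Compute $h$ and the sets $P_u$, once for all regions.

**Step 3.** For each region $R$ of interest, solve (3) and report $\phi^{LP}(R)/\#R$.

**Theorem 2.** *There is a constant $C_d$ such that, for all p-values and every $R$ of size $r$,*
$$\phi(R)\le\phi^{LP}(R)\le\phi^\circ(R)\le\phi^{LP}(R)+C_d\sqrt{r\log(2r)}.$$

On the TDP scale the loss is $O(\sqrt{\log(2r)/r})$, regardless of the total number of knots. The square root cannot be improved.

**Theorem 3.** *Fix $d\ge1$, a rational $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2)$. Given rational p-values, it is NP-hard to distinguish between*
$$\phi^*([M])=\phi([M])\qquad\text{and}\qquad\phi^\circ([M])>\phi([M])+M^{1/2-\varepsilon}.$$
*Consequently, unless $\mathrm P=\mathrm{NP}$, neither $\phi^\circ$ nor $\phi^*$ can be computed in polynomial time to additive error $M^{1/2-\varepsilon}$, for any $\varepsilon>0$.*

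Proofs of these and all later results are in the Supplementary Material. Both rest on the fact that splicing two feasible sets costs $O(d)$ intervals. For Theorem 2, about $\sqrt r$ splices, up to a logarithmic factor, turn the solution of (3) into a feasible set. For Theorem 3, we write down about $g$ copies of a Boolean formula, each with weight about $g$, so that a budget of $g$ intervals cannot spoil them all.

Since adjacent statistics overlap, not every vector of p-values can arise from data. The next lemma covers the vectors used for Theorem 3. It shows that, when $\alpha$ is part of the input, restricting to attainable p-values does not remove the hardness, whichever design is used.

**Lemma 4.** *Let $M\ge M_0(d)$ and $\alpha\le2^{-M^4}$. For every positive definite $V$, every vector in $[\alpha/(2M),2\alpha]^M$ is the vector of p-values of some $\hat\Delta$.*

### 2.4 Wald local tests

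Call the design *matched* if $G_2=\rho G_1$ for some $\rho>0$. This holds when all subjects in both strata are measured on one grid, however irregular the grid or the knots. Then $V^{-1}=\rho G_1/(1+\rho)$ is banded.

**Theorem 5.** *Suppose $(V^{-1})_{ij}=0$ whenever $|i-j|>d+1$, as holds for every matched design. Given $c_1,\dots,c_m$, the bound $\phi^W(R)$ can be computed exactly in $O(m^3\,\#R)$ arithmetic operations.*

A true hypothesis sets $d+1$ consecutive coefficients to zero, which separates the fit on its left from the fit on its right. The statistic $T_S$ therefore decomposes over the gaps in $S$. Liu et al. (2023) use such a decomposition for sparse regression with tridiagonal matrices. That problem is NP-hard already for pentadiagonal matrices (see Fattahi and Gómez, 2026). Ours remains tractable at every degree because the hypotheses widen with the band.

### 2.5 Statistical power and unmatched designs

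Put
$$\Lambda(R,t)=\min\{\Lambda_S:S\subseteq R,\ \#S\ge\#R-t\}.$$
This is the squared distance from the true mean of the data to the nearest pair of smooths differing on at most $t$ intervals of $R$.

**Lemma 6.** *For every design the following hold.*

*(a) A valid bound exceeds $t$ at $R$ with probability at most $\alpha+\frac12\sqrt{\Lambda(R,t)}$.*

*(b) With probability at least $1-\alpha$, $\phi^W(R)>t$ for all $(R,t)$ with $\Lambda(R,t)>4c_m$.*

For matched designs, then, a polynomial-time procedure makes every claim supported by a squared distance of order $m$. For unmatched designs even an exponentially large distance is not enough.

**Theorem 7.** *Fix $d\ge1$ and $\alpha\in(0,1/2)$. Take equally spaced knots and rational design points.*

*(a) Computing $\phi^W(R)$ from rational outcomes is NP-hard.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time bound is valid for all designs and exceeds $t$ at $R$ with probability at least $1/2$ whenever $\Lambda(R,t)\ge2^m$.*

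In (b), algorithms read the outcomes digit by digit, and time is measured against the bit length of the design and of the integer parts of the outcomes. The statement covers all procedures, including those not based on closed testing.

## 3 Results

### 3.1 A single significant interval

Take $d=3$. Suppose that $p_k\le\alpha/M$ for one $k$ away from the boundary, and that all other p-values exceed $\alpha$. Every feasible set containing $k$ contains a run of four intervals through $k$.

For $R=\{k-3,\dots,k+3\}$, the TDP bound therefore rises from $1/7$ under (2) to $4/7$ under (3). For $R=\{k-1,k+1\}$ it rises from $0$ to $1/2$.

### 3.2 Many isolated differences

The gain persists in the Gaussian model as the number of knots grows.

**Theorem 8.** *Fix $d$, $\alpha$ and $0<\beta_0<\beta<\beta_1$ with $\beta<1$. Let $m\to\infty$ with the condition number of $V$ bounded. Suppose $\Delta$ has $K=\lfloor m^{1-\beta}\rfloor$ nonzero entries, at distance more than $3d$ from each other and from the ends. Of the $d+1$ false hypotheses created by each entry, suppose $e\ge1$ have noncentrality at least $2\beta_1\log m$ and the others at most $2\beta_0\log m$, with $e$ fixed. Then, in probability,*
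$$\frac{\phi([M])}{\#S_0^c}\to\frac e{d+1},\qquad\frac{\phi^{LP}([M])}{\#S_0^c}\to1 .$$

For example, take quadratic splines with equally spaced knots and a dense uniform design. Away from the boundary, $\hat\Delta$ has lag correlations $r_1\approx-0.465$ and $r_2\approx0.202$. The three noncentralities created by one entry are proportional to $1-r_1^2$, $1-r_2^2$ and $1-r_1^2$, so the middle one is about 22% larger than the others. There is thus a range of effect sizes with $e=1$. In that range the original bound accounts for a third of the truly different region, and the new bound for all of it.

## 4 Discussion and Extensions

Using the run structure improves the Simes-based TDP bound with no change in coverage. Linear programming recovers the improvement up to an error of roughly the square root of the region's size, and no efficient method attains a smaller exponent unless $\mathrm P=\mathrm{NP}$. Theorem 2 and the first statement of Lemma 1 hold for arbitrary p-values, so they apply to penalized fits and generalized linear models.

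The proof of Theorem 5 allows any critical values. An unknown common variance is handled exactly by replacing $c_r$ with $r\hat\sigma^2$ times the corresponding $F$ quantile. With more than two strata on a shared design, one adds the statistics of orthonormal contrasts, and the decomposition over gaps is preserved.

Several limitations remain:

- Theorem 2 approximates $\phi^\circ$. We have no matching algorithm for $\phi^*$.
- Lemma 4 needs a very small $\alpha$.
- The designs behind Theorem 7 are exponentially ill conditioned, so the theorem does not exclude good algorithms for well conditioned unmatched designs.
- Our finite-sample guarantee for $\phi^W$ concerns unpenalized fits of a correctly specified spline model.

## 5 Supporting Material

Appendices S1–S5, following the references, contain the proofs of Theorems 2, 3, 5, 7 and 8 and of Lemmas 4 and 6.

---

# Supplementary Material

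Auxiliary notation is local to each proof.

## S1 Rounding the linear program

**Proof of Theorem 2.** Any $x$ allowed in (3) lies in $[0,1]^M$ and satisfies $\sum_{k\in P_u}(1-x_k)\le u-1$. Hence, for every $A\subseteq[M]$,
$$x(A)\ge\#(A\cap P_u)-u+1.\tag{4}$$
Taking $A=R$ gives $\phi\le\phi^{LP}$. By (1), the indicator of any feasible $F$ with $F^c\notin\mathcal X$ is allowed in (3), so $\phi^{LP}\le\phi^\circ$.

For the last inequality we round an optimal $x$. The repeated halving below follows the approach of Beck and Fiala (1981) and Karmarkar and Karp (1982).

*Blocks.* Let $F_0$ be the union of all $J_j$ disjoint from $R$, and put $U=[M]\setminus F_0\supseteq R$. If $k\in U$, then $J_k$ meets $R$. Thus $n=\#U\le(d+1)r$.

Split $U$, in its natural order, into $B=\lceil n/b\rceil$ blocks $U_i$ of size at most $b$, where $b$ is chosen below. Let $\mathcal K_i$ be the projection of $\mathcal K$ onto the coordinates in $U_i$. Its vertices are indicators of sets $F\cap U_i$ with $F$ feasible. Starting from the restriction of $x$ to $U$, we move within $\prod_i\mathcal K_i$. A block is *settled* once its component is a vertex.

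*Halving.* Suppose $q\ge9$ blocks are unsettled. List their elements by increasing p-value. Cut the list into at most $\lfloor q/2\rfloor-1$ consecutive groups of size at most $3b$, which is possible because $3(\lfloor q/2\rfloor-1)\ge q$.

Keep the settled blocks fixed. Consider the points of the product having the same sum as the current point over each group and over $R$. They form a nonempty polytope cut out by at most $\lfloor q/2\rfloor$ equations. Move to one of its vertices.

At most $\lfloor q/2\rfloor$ blocks are now unsettled. Indeed, each unsettled block has a nonzero direction in which its component can move both ways. If there were more such blocks than equations, a nontrivial combination of these directions would preserve all the equations, which is impossible at a vertex.

Each $P_u$ meets the list in an initial segment, so it splits at most one group. The sum over $P_u\cap U$ therefore changes by at most $3b$.

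After at most $\log_2B$ rounds, at most eight blocks are unsettled. Settle these arbitrarily. We obtain feasible sets $F_1,\dots,F_B$ such that $Y=\bigcup_i(F_i\cap U_i)$ satisfies, for all $u$,
$$\#(Y\cap R)\le x(R)+8b,\qquad\#(Y\cap P_u)\ge x(P_u\cap U)-E,$$
where $E=\lceil b(3\log_2B+8)\rceil$.

*Splicing.* Let $F'$ be the union of $F_0$ and, for each $i$, all the $J_j\subseteq F_i$ which meet $U_i$. Then $F'$ is feasible and contains $F_0\cup Y$. An element of $U\setminus Y$ contributed by block $i$ lies among the $d$ integers just below $\min U_i$ or the $d$ just above $\max U_i$. Hence
$$\#(F'\cap R)\le x(R)+8b+2dB,\qquad\#(F'\cap P_u)\ge x(P_u)-E.$$

*Repair.* Take the $E$ indices $k\notin F'$ with the smallest p-values, or all of them if there are fewer. Add $J_k$ to $F'$ for each, obtaining a feasible set $F$. For each $u$, either $P_u\subseteq F$ or at least $E$ elements of $P_u$ were added. In both cases $\#(F\cap P_u)\ge\#P_u-u+1$, so $F^c\notin\mathcal X$ by (1). Therefore
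$$\phi^\circ(R)\le x(R)+8b+2dB+(d+1)E.$$
With $b=\lceil\sqrt{n/\log(2n)}\,\rceil$, the excess is $O(d\sqrt{n\log(2n)})$. ∎

## S2 Hardness of the Simes bounds

**Proof of Theorem 3.** We reduce from 3SAT, which is NP-complete (Garey and Johnson, 1979). Let the formula have $n$ variables, all of which occur, and $c$ clauses, each on three distinct variables. For an integer $g\ge n$ chosen below, put
$$L=g+1,\qquad K=2g+n+1,\qquad D=3LKc,\qquad s=2D+1.$$

*Layout.* We describe $[M]$ as a string of symbols. Each variable has a *track*
$$\mathtt O\,\mathtt X^d\,\mathtt O\,\mathtt X^d\cdots\mathtt X^d\,\mathtt O$$
with an even number of $\mathtt O$'s. These are paired consecutively into *dominoes*, each having a left and a right element. Concatenate the tracks, placing $\mathtt X^{d+1}$ before, between and after them. Then append $D+1$ *fillers*.

We use $K$ copies of the formula. The track of a variable begins with $L$ dominoes for each clause of copy 1 containing that variable. It continues likewise for copy 2, and so on. A *class* consists of the $3L$ dominoes belonging to one clause of one copy, so there are $D$ dominoes in all. Number the classes $\nu=1,\dots,Kc$.

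The *low* element of a domino is its left element if the variable is unnegated in the clause, and its right element otherwise. The other element is *high*. Set $p_k=(\tau_k+\tfrac12)\alpha/s$, where
$$\tau_k=\begin{cases}
0&k\text{ is an }\mathtt X,\\
3L(\nu-1)+2L&k\text{ is low in class }\nu,\\
3L\nu&k\text{ is high in class }\nu,\\
s&k\text{ is a filler.}
\end{cases}$$
These values lie in $[\alpha/(2M),2\alpha]$, and they are below 1 for large $g$. A set $S$ of size $s$ is accepted exactly when
$$\#\{k\in S:\tau_k\le t\}\le t\quad\text{for all integers }t\ge0.\tag{5}$$

*The original bound.* The high elements and the fillers form a set of size $s$ satisfying (5). A set of size $s+t$ with $t\ge1$ contains at least $D+t$ non-fillers. Their p-values are at most $\alpha/2\le(D+t)\alpha/(s+t)$, so that set is not accepted.

Thus $h=s$ and $\phi([M])=M-s$. By (1), a set of any size lies outside $\mathcal X$ exactly when it satisfies (5).

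*Satisfiable formulas.* Fix a satisfying assignment. Let $F$ contain every $\mathtt X$, the left elements on the tracks of true variables, and the right elements on the tracks of false variables. Each $\mathtt X^d$ inside a track has a neighbouring $\mathtt O$ in $F$, and each $\mathtt O$ adjoins at least $d$ consecutive $\mathtt X$'s. So $F$ is feasible.

The set $S=F^c$ consists of the fillers and one element of each domino, and has size $s$. In each class, the $L$ dominoes of a satisfied literal have their low element in $F$. Hence $S$ contains $3L$ elements of each class, at most $2L$ of them low. This gives (5), and so $\phi^*([M])=M-s$.

*Unsatisfiable formulas.* Suppose that $F$ is feasible, that $S=F^c$ satisfies (5), and that $\#S\ge s-g$. We derive a contradiction.

By (5) with $t=0$, every $\mathtt X$ is in $F$. Two consecutive $\mathtt O$'s on a track cannot both be in $S$, because they would enclose an interior run of $F$ of length $d$. In particular, each domino has at most one element in $S$. Call a domino *true* if its right element is in $S$, *false* if its left element is, and *empty* otherwise. Since $\#S\ge s-g$, at most $g$ dominoes are empty.

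A true domino cannot be followed immediately on its track by a false one. So each maximal stretch of nonempty dominoes contains at most one change of value, and there are at most $g+n$ such stretches.

Discard every copy which contains an empty domino or both dominoes of a change. At most $2g+n<K$ copies are discarded. In a remaining copy, all dominoes of a given variable have the same value. This defines an assignment.

Some clause is false under this assignment. All $3L$ low elements of its class $\nu$ in that copy are then in $S$. The earlier classes contribute at least $3L(\nu-1)-g$ elements to $S$. For $t=3L(\nu-1)+2L$, the left side of (5) is thus at least $t+L-g>t$, a contradiction. Hence $\phi^\circ([M])>M-s+g$.

*Size.* We have $M\le Ccg^2$, with $C$ depending only on $d$. Choose $g$, polynomial in the size of the formula, large enough for the earlier requirements and so that $g^{2\varepsilon}\ge(Cc)^{1/2}$. Then $M^{1/2-\varepsilon}\le g$, which proves the first statement. The second follows by applying the first with $\varepsilon/2$. ∎

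**Proof of Lemma 4.** Let $t_k$ be the required value of $T_k$. Since $P(\chi^2_{d+1}>t)\ge e^{-t/2}$, we have $t_k\ge M^4$. The hazard rate of $\chi^2_{d+1}$ tends to $1/2$, so $|t_{k+1}-t_k|\le4\log(4M)$ for large $M$. After rescaling $\hat\Delta$, it suffices to treat
$$t_1=1,\qquad|t_{k+1}-t_k|\le4M^{-4}\log(4M).$$

Let $\|\cdot\|_k^2$ be the quadratic form defining $T_k$, on vectors indexed by the window $\{k,\dots,k+d\}$. Let $Q_k$ be the corresponding form on the overlap $\{k+1,\dots,k+d\}$. By the Schur complement formula,
$$\|v\|_k^2=Q_k(v)+\eta_k(v)^2,\qquad\|v'\|_{k+1}^2=Q_k(v')+\zeta_k(v')^2,$$
where $\eta_k$ and $\zeta_k$ are linear functionals of norm one. With the overlap fixed, $\zeta_k(v')$ takes every real value exactly once as the last coordinate varies.

Let $A_kv$ be the vector on window $k+1$ which agrees with $v$ on the overlap and has $\zeta_k(A_kv)=\eta_k(v)$. Then $A_k$ is a linear isometry.

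Draw $w_1$ uniformly from the unit sphere of $\|\cdot\|_1$, and put $w_{k+1}=A_kw_k$. Each $w_k$ is uniform on its sphere, so $P(|\eta_k(w_k)|\le x)\le Cx$ for a constant $C=C(d)$. Put $a=1/(4CM)$. By a union bound, we can fix $w_1$ such that $|\eta_k(w_k)|\ge2a$ for all $k<M$. For large $M$ we also have $|t_{k+1}-t_k|\le a^2/M$.

Set $v_1=w_1$. Suppose $\|v_k\|_k^2=t_k$ and $\|v_k-w_k\|_k\le(k-1)a/M$. Then $\eta=\eta_k(v_k)$ satisfies $|\eta|\ge a$. Let $v_{k+1}$ agree with $v_k$ on the overlap and satisfy
$$\zeta_k(v_{k+1})=\operatorname{sign}(\eta)\sqrt{\eta^2+t_{k+1}-t_k}.$$
Then $\|v_{k+1}\|_{k+1}^2=t_{k+1}$ and $\|v_{k+1}-A_kv_k\|_{k+1}\le|t_{k+1}-t_k|/a\le a/M$, so the induction continues. The $v_k$ are the windows of a single vector $\hat\Delta$. ∎

## S3 The Wald bound

**Proof of Theorem 5.** Write $\Omega=V^{-1}$, $u=\Omega\hat\Delta$ and $A=\{1,\dots,m\}\setminus N(S)$. By the Schur complement formula,
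$$T_S=\min_{\operatorname{supp}\delta\subseteq A}(\hat\Delta-\delta)^T\Omega(\hat\Delta-\delta)=T_{[M]}-u_A^T(\Omega_{AA})^{-1}u_A.$$

List $S$ as $k_1<\dots<k_s$, and put $k_0=-d$ and $k_{s+1}=m+1$. Define the possibly empty gap $A(k,k')=\{k+d+1,\dots,k'-1\}$. Then $A$ is the disjoint union of the gaps $A(k_i,k_{i+1})$. Indices in different gaps differ by at least $d+2$, so $\Omega_{AA}$ is block diagonal.

Put $g(k,k')=u_B^T(\Omega_{BB})^{-1}u_B$ for $B=A(k,k')$, with value zero if $B$ is empty. Then
$$T_S=T_{[M]}-\sum_{i=0}^sg(k_i,k_{i+1}),\qquad\#N(S)=m-\sum_{i=0}^s\#A(k_i,k_{i+1}).$$
Banded Cholesky factorization gives all the $g(k,k')$ in $O(m^3)$ operations.

Consider increasing chains in $\{-d\}\cup[M]\cup\{m+1\}$ starting at $-d$. Let $\Gamma(k,a,t)$ be the largest sum of $g$ along a chain which ends at $k$, has total gap size $a$, and has $t$ members in $R$. It is $-\infty$ if there is no such chain. Then $\Gamma(-d,0,0)=0$ and
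$$\Gamma(k',a,t)=\max_{k<k'}\Big\{\Gamma\big(k,\ a-\#A(k,k'),\ t-\mathbf 1\{k'\in R\}\big)+g(k,k')\Big\}.$$
There are $O(m^2\,\#R)$ entries, each requiring $O(m)$ operations. Finally,
$$\phi^W(R)=\#R-\max\{t:T_{[M]}-\Gamma(m+1,a,t)\le c_{m-a}\text{ for some }a\}.\qquad∎$$

**Proof of Lemma 6.** Minimizing a positive definite quadratic form under linear constraints gives, for any vector $x$ and $N=N(S)$,
$$x_N^T(V_{NN})^{-1}x_N=\min\{\|Z_1e_1\|^2+\|Z_2e_2\|^2:(e_1-e_2)_N=x_N\}.\tag{6}$$
The square root of (6) is a seminorm in $x$ which increases with $S$.

(a) Take $S$ attaining $\Lambda(R,t)$, and minimizers $e_l$ of (6) for $x=\Delta$. Under the coefficients $b_l-e_l$, at most $t$ hypotheses in $R$ are false. A valid bound then exceeds $t$ with probability at most $\alpha$. The two Gaussian laws of the data have means at distance $\sqrt{\Lambda_S}$, so their total variation distance is at most $\frac12\sqrt{\Lambda_S}$.

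(b) With probability $1-\alpha$ we have $(\hat\Delta-\Delta)^TV^{-1}(\hat\Delta-\Delta)\le c_m$. On this event, every $S$ accepted by the Wald test satisfies
$$\sqrt{\Lambda_{S\cap R}}\le\sqrt{\Lambda_S}\le\sqrt{T_S}+\sqrt{c_m}\le2\sqrt{c_m}.$$
If $\Lambda(R,t)>4c_m$, this forces $\#(S\cap R)<\#R-t$. ∎

## S4 Hardness for unmatched designs

**Proof of Theorem 7.** We reduce from Partition, which is NP-complete (Garey and Johnson, 1979). Given positive integers $a_1,\dots,a_n$, it asks whether $\sum_i\pm a_i=0$ for some choice of signs. We may assume $n$ is large. In polynomial time we will construct designs, a vector $\Delta$ and a set $R$ of size $2n$ such that
$$\Lambda(R,n)\le2^{-m}\ \text{ if the answer is yes},\qquad\Lambda(R,n)\ge2^m\ \text{ if it is no}.\tag{7}$$

The idea is to leave the two strata nearly undetermined along alternating, overlapping stretches. Making the smooths agree on an overlap passes a running sum from one stratum to the other.

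*Cells and legs.* Put $w=d+1$, $m=3nw$ and $q=d!$. Use integer knots, with $f_j$ supported on $[j-w,j]$ and $\mathcal R_k=(k-1,k)$. For $1\le\nu\le3n$, let $k_\nu=(\nu-1)w+1$ and call $C_\nu=N(\{k_\nu\})$ a *cell*. The cells partition the coefficients. Let
$$R=\{k_{3i-1},k_{3i}:1\le i\le n\}.$$

For $1\le i<n$, define the *leg* $I_i=C_{3i-1}\cup\dots\cup C_{3i+3}$. Assign odd legs to stratum 1 and even legs to stratum 2. The cells $C_{3i-1}$ and $C_{3i}$ lie in legs $i-1$ and $i$, where these exist, and in no others. The cell preceding a leg lies in no leg of the same stratum.

Let $v_i$ have entries $(-q)^j$ for $j\in I_i$ and zero elsewhere. Let $\sigma_i$ be the spline with coefficients $v_i$. For $j\in I_i$, consider the knot $j-d$. There $f_j=1/q$, all later B-splines vanish, and the earlier ones sum to less than 1. The $j$th term of $\sigma_i(j-d)$ has modulus $q^{j-1}$, and the other terms have smaller total modulus. So $\sigma_i(j-d)$ has sign $(-1)^j$.

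Consequently $\sigma_i$ has a zero in $\mathcal R_{j-d}$ for every $j\in I_i$ except the first. The $\sigma_i$ are multiples of translates of one spline, and we choose these zeros at the same relative positions in every leg.

*Designs.* Let $\delta\in(0,1)$. Give each stratum the following points:

1. for each cell $C_\nu$ outside its legs, the $w$ points $k_\nu-i/(w+1)$, $1\le i\le w$;
2. for each of its legs, the zeros just chosen;
3. for each of its legs, the point $j-w+\delta$, where $j$ is the first index of the leg.

Let $Z_l^1$ be the resulting square design matrix, and let $Z_l^0$ omit the rows of type 3. Both are block diagonal. Each block corresponds either to one cell outside the legs, or to such a cell together with the leg following it.

The rows of type 1 determine the coefficients of their cell by polynomial interpolation. The rows of a leg are lower triangular in the coefficients of that leg. Their first diagonal entry is $\delta^d/q$, and the others are positive constants. So each block of $Z_l^1$ has bounded size, bounded entries, and determinant of modulus at least a constant times $\delta^d$.

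Removing the row of type 3 from a block leaves a one-dimensional kernel, spanned by the corresponding $v_i$. Moreover, the blocks of $Z_l^0$ are copies of two fixed matrices. Hence there is $\gamma=\gamma(d)>0$ such that, for all $e$,
$$\|Z_l^1e\|\ge\gamma\delta^d\|e\|,\qquad\|Z_l^1e\|\ge\|Z_l^0e\|\ge\gamma\operatorname{dist}(e,\mathcal L_l),\tag{8}$$
where $\mathcal L_l$ is the span of the $v_i$ assigned to stratum $l$.

The points of type 2 are integer translates of finitely many fixed algebraic numbers. Replace them by rationals so close that the resulting matrix $Z_l$ has $\|Z_l-Z_l^1\|\le\gamma\delta^d/2$. This takes time polynomial in $m$ and $\log(1/\delta)$. By (8),
$$\tfrac12\|Z_l^1e\|\le\|Z_le\|\le2\|Z_l^1e\|.\tag{9}$$
In particular $G_l$ is nonsingular.

*The difference.* For a positive integer $Q$, put
$$\Delta_j=\begin{cases}Qa_i(-q)^j&j\in C_{3i-1},\\-Qa_i(-q)^j&j\in C_{3i},\\0&\text{otherwise.}\end{cases}$$
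With the convention $t_0=t_n=0$, the vector $Q\sum_{i=1}^{n-1}t_iv_i$ has entries $Q(t_{i-1}+t_i)(-q)^j$ on $C_{3i-1}\cup C_{3i}$.

*Yes instances.* Choose signs $\epsilon_i$ with $\sum_i(-1)^i\epsilon_ia_i=0$. Set $t_0=0$ and $t_i=\epsilon_ia_i-t_{i-1}$. Then $t_n=0$ and $|t_i|\le A$, where $A=\sum_ia_i$.

Let $S$ contain $k_{3i-1}$ if $\epsilon_i=1$, and $k_{3i}$ otherwise. The vectors
$$e_1=Q\sum_{i\text{ odd}}t_iv_i,\qquad e_2=-Q\sum_{i\text{ even}}t_iv_i$$
satisfy $e_1-e_2=\Delta$ on $N(S)$. Only the rows of type 3 contribute to $Z_l^1e_l$. By (6) and (9),
$$\Lambda(R,n)\le4nQ^2A^2q^{2m}\delta^{2d}.$$

*No instances.* Let $S\subseteq R$ have $\#S\ge n$, and suppose $e_1-e_2=\Delta$ on $N(S)$. Put $\rho=Q^{-1}\sum_l\operatorname{dist}(e_l,\mathcal L_l)$. There are $t_i$ with $\|e_1-e_2-Q\sum_it_iv_i\|\le Q\rho$. Since $q\ge1$,
$$|t_{i-1}+t_i-a_i|\le\rho\ \text{ if }k_{3i-1}\in S,\qquad|t_{i-1}+t_i+a_i|\le\rho\ \text{ if }k_{3i}\in S.$$

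If both cases occur for some $i$, then $\rho\ge a_i\ge1$. Otherwise exactly one occurs for each $i$. Because $\sum_{i=1}^n(-1)^i(t_{i-1}+t_i)=0$, some signed sum of the $a_i$ then has modulus at most $n\rho$. That sum is a nonzero integer. In either case $\rho\ge1/n$, and (6), (8) and (9) give
$$\Lambda(R,n)\ge\gamma^2Q^2/(8n^2).$$

Choosing first $Q$ and then $1/\delta$ as powers of two with polynomially many bits yields (7).

*Conclusion.* For (a), take $y_1=Z_1\Delta$ and $y_2=0$, so that $T_S=\Lambda_S$. For large $m$ we have $2^{-m}<c_1$ and $c_m<2^m$. Since $T_S\ge T_{S\cap R}$, (7) shows that $\phi^W(R)\le n$ exactly on yes instances.

For (b), simulate outcomes with $b_1=\Delta$ and $b_2=0$. Polynomially many of their digits can be sampled in polynomial time with exponentially small total variation error. On no instances, the supposed procedure exceeds $n$ at $R$ with probability at least $1/2$. On yes instances, Lemma 6(a) bounds this probability by $\alpha+2^{-m/2}$. As $\alpha<1/2$, repetition decides Partition with bounded error. ∎

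## S5 Asymptotic gain

**Proof of Theorem 8.** We have $\#S_0^c=(d+1)K$. Call a false hypothesis *strong* if its noncentrality is at least $2\beta_1\log m$, and *weak* otherwise.

The $\chi^2_{d+1}$ critical value at a level $m^{-\beta+o(1)}$ is $(2\beta+o(1))\log m$. Also, $|\sqrt{T_k}-\sqrt{\Lambda_{\{k\}}}|$ is bounded by a $\chi_{d+1}$ variable. At such a level, therefore, a strong hypothesis is significant with probability $1-o(1)$. A weak one is significant with probability at most $m^{-c}$, for some $c>0$. Both statements are uniform in $k$.

*Lower bounds.* Take $u=\lceil K/\log m\rceil$. Since $h\le M$, the set $P_u$ contains $\{k:p_k\le u\alpha/M\}$. It thus contains all but $o_P(K)$ strong hypotheses, and (2) gives $\phi([M])\ge eK-o_P(K)$.

Let $Y$ contain one strong hypothesis for each nonzero entry of $\Delta$. By the spacing assumption, sets $J_j$ through different members of $Y$ are disjoint and have size $d+1$. So every feasible $F$ has $\#F\ge(d+1)\#(F\cap Y)$, and every $x\in\mathcal K$ has $x([M])\ge(d+1)x(Y)$. Applying (4) to $Y$ gives
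$$\phi^{LP}([M])\ge(d+1)K-o_P(K).$$

*A variance bound.* Write $\hat\Delta-\Delta=V^{1/2}\xi$ with $\xi$ standard normal. For $k\in S_0$ we have $T_k=\|\Pi_k\xi\|^2$, where $\Pi_k$ is an orthogonal projection. Each coefficient lies in at most $d+1$ windows, so
$$\sum_k\Pi_k\preceq(d+1)V/\lambda_{\min}(V)\preceq CI$$
for a constant $C$.

Conditional expectation $E_k$ given $\Pi_k\xi$ acts on the Wiener chaos of order $r\ge1$ as $\Pi_k^{\otimes r}\preceq\Pi_k\otimes I^{\otimes(r-1)}$. Hence $\sum_kE_k\preceq CI$ on centred variables. For centred $g_k=E_kg_k$ with sum $g$, Cauchy–Schwarz gives
$$\|g\|_2^2=\sum_k\langle g_k,E_kg\rangle\le\Big(C\sum_k\|g_k\|_2^2\Big)^{1/2}\|g\|_2 .$$
Thus $N_0(x)=\#\{k\in S_0:p_k\le x\}$ has mean at most $Mx$ and variance at most $CMx$.

*Upper bounds.* Put $x_0=K/(M\log m)$ and $x_1=K\log m/M$. Since $Mx_0\to\infty$, Chebyshev's inequality on the grids $x_0(1+\epsilon)^i$, with $\epsilon>0$ arbitrary, shows that $N_0(x)\le(1+o_P(1))Mx$ uniformly in $x\ge x_0$.

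The number of weak p-values at most $x$ is $O_P(Km^{-c})$ for $x\le x_1$, and at most $K$ for $x>x_1$. It is therefore $o_P(Mx)$ uniformly in $x\ge x_0$.

Let $S$ consist of the hypotheses which are not strong and have $p_k>x_0$. Then $\#S=M-eK-o_P(K)$. With probability tending to one,
$$\#\{k\in S:p_k\le x\}<x\,\#S/\alpha\qquad\text{for all }x\in(0,\alpha],$$
so Simes accepts $S$. This gives $\phi([M])\le eK+o_P(K)$.

Finally, add to $S_0^c$ the set $J_k$ for each of the $o_P(K)$ true hypotheses with $p_k\le x_0$. The result is feasible, and its complement lies in $S$. Hence
$$\phi^{LP}([M])\le\phi^\circ([M])\le(d+1)K+o_P(K).\qquad∎$$
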